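# Mixing Times of Perturbed Generalized Autoregressive Moving Average Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete-valued observation-driven time series is often studied by adding noise of a small scale σ to its mean recursion. The perturbed mean process is geometrically ergodic, although the original one need not converge in total variation at all. We ask how long the perturbed process takes to reach stationarity as σ → 0.

We answer this for first-order Poisson and binomial Generalized Autoregressive Moving Average (GARMA) models, for almost every moving-average coefficient θ. Let $h$ be the entropy rate of the observations and $\chi=\log(1/|\theta|)$ the contraction rate. If $h<\chi$, the distance to stationarity falls from one to zero in a bounded window around time $\log(1/\sigma)/\chi$. If $h>\chi$, it falls strictly earlier, when the observations have carried $\log(1/\sigma)$ nats of information. The window then has order $\sqrt{\log(1/\sigma)}$ and the limiting profile is Gaussian. An example shows that exceptional values of θ exist.

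**Keywords:** time series; cutoff; entropy rate; perturbation; Bernoulli convolution.

## 1 Introduction

Ergodicity says that a time series model forgets its initial condition. For observation-driven models of counts this is delicate. From a given start the conditional mean can take only countably many values, and that set of values depends on the start. A remedy introduced by Fokianos et al. (2009) is to add continuous noise of scale σ to the recursion. Woodard et al. (2011) applied it to the GARMA models of Benjamin et al. (2003). They proved geometric ergodicity for each σ > 0, and pointed out the difficulty of interchanging the limits σ → 0 and $n\to\infty$.

Later work treats the original process directly (Neumann, 2011; Douc et al., 2013; Doukhan and Neumann, 2019; Armillotta et al., 2022). To our knowledge it has not been asked how the ergodicity gained by perturbing degenerates with the perturbation. How large must $n$ be, in terms of σ, for the perturbed chain to be near stationarity?

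There is a natural guess. Two copies of the chain that see the same observations approach each other at rate $|\theta|^n$, and the noise hides their difference once $|\theta|^n\ll\sigma$. This is one-shot coupling (Roberts and Rosenthal, 2002). Contraction does set the mixing time of autoregressions whose only additive noise is the vanishing one (Barrera and Liu, 2021; Gerencsér and Ottolini, 2022).

We show that for almost every θ the guess is right when $h<\chi$ and wrong when $h>\chi$, and we find the window and the limiting profile in each case. In the second case the distance to stationarity is asymptotically the probability that the likelihood of the first $n$ observations still exceeds σ. We do not treat the boundary $h=\chi$ or higher-order models, and we do not identify the exceptional values of θ.

Mixing at an entropic time is known for sparse random chains (Bordenave et al., 2019) and for the Chung–Diaconis–Graham process with almost every modulus (Eberhard and Varjú, 2021). Our problem is also tied to Bernoulli convolutions. Their typical absolute continuity is known for independent digits (Solomyak, 1995; Shmerkin, 2014), and for place-dependent digits under a transversality condition (Bárány et al., 2022). We need more: smoothness of the law at time $n$ down to the mean spacing of its atoms, which is exponentially smaller than $|\theta|^n$. Benjamini and Solomyak (2009) studied that scale for two independent digits, using transversality. Our digits are dependent and may be unbounded, and transversality is not assumed. Its place is taken by a restricted projection estimate in the spirit of Gan et al. (2022).

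In Section 2 we define the models and reduce the question to one about the original process. Section 3 gives an example with an exceptional θ. Sections 4 and 5 treat the cases $h>\chi$ and $h<\chi$.

## 2 Perturbed GARMA Models

Given the past, let $Y_n$ have mean $\mu_n$, and put $X_n=g(\mu_n)$. We consider two cases.

**Poisson case:** $Y_n$ is Poisson, $g=\log$, $y^*=\max\{y,c_0\}$ with $0<c_0<1$, and $|\rho|<1$.

**Binomial case:** $Y_n$ is binomial with $N$ trials, $g(\mu)=\log[\mu/(N-\mu)]$, $y^*=\min\{\max\{y,c_0\},N-c_0\}$ with $0<c_0<\min\{1,N/2\}$, and ρ is arbitrary.

Write $p_x$ for the law of $Y_n$ given $X_n=x$, and $u(y)=g(y^*)$. The map $u$ is injective. The perturbed model is

$$X_{n+1}=\gamma+\rho[u(Y_n)-\gamma]+\theta[u(Y_n)-X_n]+\sigma Z_n=a+b\,u(Y_n)+\lambda X_n+\sigma Z_n ,$$

where the $Z_n$ are independent standard normal variables, $a=\gamma(1-\rho)$, $b=\rho+\theta$ and $\lambda=-\theta$. All parameters other than σ and $\theta\in(-1,1)$ are fixed.

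Let $T_\sigma$ be the transition kernel of $X$. It has a unique stationary distribution $\pi_\sigma$. This follows from Theorems 5 and 14 of Woodard et al. (2011), together with Lemma 1(b) below when σ = 0. Write $\pi=\pi_0$. Our object is

$$d_\sigma(x,n)=\|T_\sigma^n(x,\cdot)-\pi_\sigma\|_{TV},$$

which is nonincreasing in $n$. Put $L=\log(1/\sigma)$ and $\chi=\log(1/|\lambda|)$, and let $\mathcal N_\sigma$ be the centered normal law with variance $\sigma^2/(1-\lambda^2)$.

A *word* is a vector $w=(w_0,\dots,w_{n-1})$ of counts, and $S_w(z)=\sum_j u(w_j)z^j$. With $W_n=(Y_{n-1},\dots,Y_0)$,

$$X_n=a\frac{1-\lambda^n}{1-\lambda}+\lambda^nX_0+b\,S_{W_n}(\lambda)+\sigma\sum_{j<n}\lambda^jZ_{n-1-j}.\tag{1}$$

Unless stated otherwise, probabilities refer to the original chain, with σ = 0. Let $P^n_{\lambda,x}$ be the law of $W_n$ given $X_0=x$. The negative log-likelihood, the entropy rate and the stationary mean are

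$$\mathcal I_n=-\sum_{j<n}\log p_{X_j}(Y_j),\qquad h=E_\pi\mathcal I_1>0,\qquad \bar y=E_\pi Y_0 .$$

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Reduction to the Original Process

**Lemma 1.** *Let $V(x)=e^{|x|}$. The following hold for every $k\ge1$, with constants uniform for λ, λ′ in compact subsets of $(-1,1)$.*

*(a) For $0\le\sigma\le1$, $T_\sigma^nV^k\le2^{-n}V^k+C_k$. Hence $\int V^kd\pi_\sigma\le C_k$.*

*(b) The chains started at $x$ and $x'$ can be coupled so that*
$$\Pr(Y_j\ne Y'_j\text{ for some }j\ge n)\le C[V(x)+V(x')]^2e^{-c\sqrt n}.$$

*(c) We have*
$$\|P^n_{\lambda,x}-P^n_{\lambda',x'}\|_{TV}\le Cn^2V(x)^2(|x-x'|+|\lambda-\lambda'|),$$
$$\|T^n_\sigma(x,\cdot)-T^n_0(x,\cdot)*\mathcal N_\sigma\|_{TV}\le C(nV(x)\sigma+\lambda^{2n}).$$

*(d) Given $X_0=x$, both $\mathcal I_n-nh$ and $\sum_{j<n}Y_j-n\bar y$ have $L^k$ norm at most $C_kV(x)^3\sqrt n$. Also, $h$ and $\bar y$ are continuous in λ.*

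*(e) Given $X_0=x$, $(\mathcal I_n-nh)/\sqrt n\Rightarrow N(0,v)$. The variance $v$ does not depend on $x$, and $v>0$ if $b\neq0$.*

Lemma 1 is proven in Appendix A.1. It gives the contraction bound described in the introduction.

**Proposition 2.** *Let $\theta\neq0$ and σ → 0. Then $\|\pi_\sigma-\pi*\mathcal N_\sigma\|_{TV}\to0$, and for each $x$, uniformly for $\sqrt L\le n\le L^2$,*

$$d_\sigma(x,n)=\|[T_0^n(x,\cdot)-\pi]*\mathcal N_\sigma\|_{TV}+o(1).\tag{2}$$

*Moreover, $d_\sigma(x,n)\to0$ if $n-L/\chi\to\infty$.*

*Proof.* Couple the chain from $x$ with a stationary one. By Lemma 1(a,b), the variable $\sup_n|\lambda|^{-n}|X_n-X_n'|$ is tight, uniformly for $x$ in compact sets. So, with the same uniformity,

$$\|[T_0^n(x,\cdot)-\pi]*\mathcal N_\sigma\|_{TV}\le E\min\{1,|X_n-X'_n|/\sigma\}\to0\quad\text{as }|\lambda|^n/\sigma\to0.\tag{3}$$

Now take $n=\lfloor L^2\rfloor$ in $\pi_\sigma=\pi_\sigma T_\sigma^n$. Since the $\pi_\sigma$ are tight, (3) and Lemma 1(c) give the first claim. Lemma 1(c) then gives (2). The last claim follows from (2), (3) and monotonicity in $n$. □

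### 2.2 Typical Words

It suffices to prove our theorems for almost every λ near a given $\lambda_0\notin\{0,\rho\}$ at which $h\ne\chi$. Let $h_0$ be the entropy rate at $\lambda_0$. Fix a compact interval $J\subset(-1,1)\setminus\{0,\rho\}$ with $\lambda_0$ in its interior, and let $\chi_-$ and $\chi_+$ be the minimum and maximum of χ on $J$. Take $J$ so short that $h_0\notin[\chi_-,\chi_+]$, and put $C_0=1+\max_J\bar y$.

**Definition 1.** *Let η > 0. A word $w$ of length $n$ is* tame *if $\sum_j w_j\le C_0n$ and $\max_j w_j\le n^\eta$. It is* typical *for a law $P$ on words if it is tame and*

$$e^{-(h_0+\eta)j}\le P\{w':w'_{0:j-1}=w_{0:j-1}\}\le e^{-(h_0-\eta)j}\qquad\text{for }\sqrt n\le j\le n.\tag{4}$$

**Lemma 3.** *For every small η there is an interval $J_\eta\subset J$ around $\lambda_0$ such that $P^n_{\lambda,x}$ gives mass $1-O(n^{-4})$ to its typical words, uniformly for $\lambda\in J_\eta$ and $V(x)\le n^{\eta/4}$.*

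The proof is in Appendix A.2. We call $P^n_{\lambda,x}$ a *reference law* if λ and $x$ are as in Lemma 3 and lie in $n^{-7}\mathbb Z$. For large $n$ there are at most $n^{15}$ reference laws. By Lemma 1(c), every law in Lemma 3 is within $O(n^{-4})$ of one of them. This lets us hold the law of $w$ fixed while varying λ in $S_w(\lambda)$.

## 3 A Binomial Lattice Model

Take the binomial case with $N=2$, γ = 0 and θ = −1/2, and choose ρ so that $b$ is small and nonzero. The values of $u$ are $0$ and $\pm u_*$, where $u_*=u(2)$. In stationarity $|X_n|\le2|b|u_*$. So $h$ is close to $\frac32\log2$, and exceeds $\chi=\log2$.

By (1), the perturbed chain from $x$ lies at time $n$ within $O_P(\sigma)$ of the lattice $2^{-n}(x+2bu_*\mathbb Z)$. The lattices for $x$ and $x'=x+bu_*$ are $2^{-n}|b|u_*$ apart. Hence

$$d_\sigma(x,n)+d_\sigma(x',n)\ge1-o(1)\qquad\text{whenever }n-L/\chi\to-\infty .$$

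Here the bound of Proposition 2 is sharp even though $h>\chi$, because many words give the same value of $X_n$. We show next that this behavior is exceptional.

## 4 Mixing When Entropy Exceeds Contraction

**Theorem 4.** *For almost every θ such that $h>\chi$, and for every $x$, the following holds uniformly in $n$ as σ → 0:*

$$\Pr\nolimits_x(\mathcal I_n\le L-\log^2L)-o(1)\ \le\ d_\sigma(x,n)\ \le\ \Pr\nolimits_x(\mathcal I_n\le L+\log^2L)+o(1).$$

*For these θ, the law π has a density and $\|\pi_\sigma-\pi\|_{TV}\to0$.*

Combining this with Lemma 1(e) gives the profile. Let Φ be the standard normal distribution function.

**Corollary 5.** *For almost every θ such that $h>\chi$, and for all $x,z\in\mathbb R$,*

$$\lim_{\sigma\to0}d_\sigma\Big(x,\Big\lfloor \frac Lh+z\sqrt{\frac{vL}{h^3}}\Big\rfloor\Big)=1-\Phi(z).$$

The gain over the contraction time can be large. At $\theta=-\rho$ the stationary observations are independent with mean $g^{-1}(\gamma)$. So in the Poisson case with $e^\gamma=10$, ρ = 0.9 and θ near −0.9, we have $h\approx2.56$ and $\chi\approx0.105$. The two times then differ by a factor of about 24.

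### 4.1 Proof of Theorem 4

Fix an even Schwartz function φ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. For integers $s$ put $\phi_s(y)=e^s\phi(e^sy)$ and $\psi_s=\phi_{s+1}-\phi_s$. Convolution with $\psi_s$ extracts the part of a measure that oscillates at scale $e^{-s}$. For a measure $m$ on words, let $m_\lambda$ be its image under $w\mapsto S_w(\lambda)$.

**Proposition 6.** *Suppose $h_0>\chi_+$, and let η be small and $n$ large. Let $m$ be the restriction of a law $P$ to any set of its typical words. Then for all $s\ge\chi_-n/2$,*

$$\int_J\|\psi_s*m_\lambda\|_1\,d\lambda\le e^{-\sqrt n}+n\big(e^s\max_wm(w)\big)^{1/2}.$$

Proposition 6 is proven in Appendices A.3–A.7. It matters that the loss in the last term is only polynomial, since a factor $e^{o(n)}$ could hide the window.

For a reference law $P$ and an integer $0\le k\le n^2$, let $m^{P,k}$ be the restriction of $P$ to its typical words with $P(w)\le e^{-k}$. There are polynomially many such measures. So Markov's inequality and the Borel–Cantelli lemma show that for almost every $\lambda\in J_\eta$ and all large $n$,

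$$\|\psi_s*m^{P,k}_\lambda\|_1\le n^{-4}\quad\text{for all }P,\ k\text{ and }\ \chi_-n/2\le s\le k-\tfrac12\log^2n.\tag{5}$$

Fix such a λ. We may assume $\eta<h_0-\chi_+$.

*The density.* Given a large $s$, take $n=\lceil s/\chi_+\rceil$ and $k=\lfloor(h_0-\eta)n\rfloor$. Then $m^{P,k}$ retains every typical word. Let $\tilde\pi$ be the stationary law of $X_n/b$. By (1), Lemma 1(a) and Section 2.2, $\tilde\pi$ is within $O(n^{-4})$ of a mixture of translates of the measures $m_\lambda^{P,k}$.

Thus (5) gives $\|\psi_s*\tilde\pi\|_1=O(s^{-4})$. It follows that $\phi_s*\tilde\pi$ converges in $L^1$, so π has a density. Therefore $\pi*\mathcal N_\sigma\to\pi$ in total variation, and by Proposition 2 the same holds for $\pi_\sigma$.

For the two bounds we may assume $L/(2h)\le n\le L/\chi$. Indeed, the distance and both probabilities are nonincreasing in $n$, and the probabilities tend to one and to zero at the two ends of this range.

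*The lower bound.* At most $e^{L-\log^2L}$ words have $\mathcal I_n\le L-\log^2L$. Place an interval of radius $\sigma L$ around each corresponding value of $X_n$. The union has Lebesgue measure $o(1)$, and hence $\pi_\sigma$-measure $o(1)$. By Lemma 1(c), its $T_\sigma^n(x,\cdot)$-measure is at least $\Pr_x(\mathcal I_n\le L-\log^2L)-o(1)$.

*The upper bound.* Let $P$ be a reference law within $O(n^{-4})$ of $P^n_{\lambda,x}$, and let $m=m^{P,k}$ with $k=\lfloor L+\frac34\log^2L\rfloor$. Define

$$\nu(\cdot)=\Pr\nolimits_x(X_n\in\cdot\,,\ m(W_n)>0).$$

Markov's inequality gives $P(W_n)\le Le^{-\mathcal I_n}$ with probability at least $1-1/L$. Hence

$$\nu(\mathbb R)\ge\Pr\nolimits_x(\mathcal I_n>L+\log^2L)-o(1).\tag{6}$$

Put $s_0=\lceil\chi n/2\rceil$ and $s_1=\lceil L+\log L\rceil$. Summing (5) over $s$ gives $\|(\phi_{s_1}-\phi_{s_0})*m_\lambda\|_1\to0$.

Let $\mathcal N$ be a centered normal law whose standard deviation ς satisfies $e^{-s_1}\ll\varsigma\ll e^{-s_0}$. Then $\mathcal N*\phi_{s_1}-\mathcal N$ and $\mathcal N*\phi_{s_0}-\phi_{s_0}$ both tend to zero in $L^1$. So $m_\lambda*\mathcal N$ is within $o(1)$ of $m_\lambda*\phi_{s_0}$, which does not depend on ς.

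The measure ν is within $o(1)$ of an affine image of $m_\lambda$ with slope $b$. With $\sigma'=|\lambda|^{3n/4}\ge\sigma$, we therefore have

$$\|\nu*\mathcal N_\sigma-\nu*\mathcal N_{\sigma'}\|_{TV}\to0 .$$

The first of these measures is dominated by $T_0^n(x,\cdot)*\mathcal N_\sigma$. The second is dominated by $T_0^n(x,\cdot)*\mathcal N_{\sigma'}$, which converges to π in total variation by (3). So $T_0^n(x,\cdot)*\mathcal N_\sigma$ and π share mass at least $\nu(\mathbb R)-o(1)$. The upper bound now follows from (2) and (6). □

## 5 Mixing When Contraction Exceeds Entropy

For $t\ge0$ and an independent standard normal variable $Z$, put $\Xi_n=\lambda^{-n}X_n+tZ$. Then

$$\Xi_{n+1}=\Xi_n+\lambda^{-n-1}[a+b\,u(Y_n)].\tag{7}$$

Let $\Psi_{x,k}(t)$ be the total variation distance between the laws of $(\Xi_k,Y_k,Y_{k+1},\dots)$ under $X_0=x$ and under $X_0\sim\pi$. By (7) it is nonincreasing in $k$. Call its limit $\Psi_x(t)$.

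**Theorem 7.** *For almost every θ such that $h<\chi$, and for every $x$,*

$$d_\sigma(x,n)\to\Psi_x(t)\quad\text{whenever }\sigma\to0\text{ and }\frac{\sigma}{|\theta|^n\sqrt{1-\theta^2}}\to t\in(0,\infty).$$

*Moreover, $\Psi_x(t)\to1$ as $t\to0$ and $\Psi_x(t)\to0$ as $t\to\infty$. So $d_\sigma(x,\cdot)$ crosses any given level in $(0,1)$ at time $L/\chi+O(1)$.*

The reason is that the state now reveals all but the oldest few observations. Given a set $\mathcal T$ of words of length $n$, call $w\in\mathcal T$ *ambiguous at* λ if some $w'\in\mathcal T$ has $w'_0\ne w_0$ and $|S_w(\lambda)-S_{w'}(\lambda)|\le n|\lambda|^n$.

**Proposition 8.** *Suppose $h_0<\chi_-$, and let η be small and $n$ large. Let $\mathcal T$ be a set of tame words with at most $e^{(h_0+2\eta)j}$ prefixes of length $j$, for $\sqrt n\le j\le n$. Then for each $w\in\mathcal T$, the set of $\lambda\in J$ at which $w$ is ambiguous has measure at most $e^{-\sqrt n}$.*

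This is proven in Appendix A.8.

### 5.1 Proof of Theorem 7

Let $\mathcal T_n$ be the union of the typical sets of all reference laws. By (4) it satisfies the hypothesis of Proposition 8. Fubini's theorem and the Borel–Cantelli lemma show that, for almost every $\lambda\in J_\eta$ and all large $n$, each reference law gives mass at most $n^{-4}$ to the ambiguous words. Fix such a λ.

Let $\Omega_k$ be the event that $|\Xi_0|\le|b|k/2$ and that $W_l$ is an unambiguous member of $\mathcal T_l$ for every $l>k$. Under either initial law, Section 2.2 shows that $\Omega_k$ fails with probability at most some $\epsilon_k\to0$, uniformly for bounded $t$.

Consider two outcomes in $\Omega_k$ whose observations before time $n$ last differ at a time $l-1\ge k$. By (1) and (7),

$$|\Xi_n-\Xi_n'|=|\Xi_l-\Xi'_l|\ge|b|\,|\lambda|^{-l}|S_{W_l}(\lambda)-S_{W'_l}(\lambda)|-|b|k>0.$$

So on $\Omega_k$ the value of $\Xi_n$ determines $(\Xi_k,Y_k,\dots,Y_{n-1})$, by a rule that does not depend on the initial law. Conversely, that vector always determines $\Xi_n$. The distance $\Delta_n$ between the two laws of $\Xi_n$ therefore satisfies

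$$\Psi_{x,k}(t)-2\epsilon_k\le\liminf_n\Delta_n\le\limsup_n\Delta_n\le\Psi_{x,k}(t).\tag{8}$$

Letting $k\to\infty$ and using (2) proves the convergence. By (3), $\Psi_x(t)\to0$ as $t\to\infty$.

Apply the same argument with $t=0$ to two independent stationary chains. It gives

$$\sum_z\pi(\{z\})^2=\Pr(X_n=X'_n)\le2\epsilon_k+\Pr(Y_j=Y_j'\text{ for }k\le j<n).$$

The last term tends to zero as $n\to\infty$, by Lemma 1(d) and $h>0$. So π has no atoms. Since $T_0^k(x,\cdot)$ is discrete, $\Psi_{x,k}(t)\to1$ as $t\to0$ for each $k$. By (8) the same is true of $\Psi_x(t)$. □

## A Appendix: Proofs

### A.1 Proof of Lemma 1

In both cases $E_xY_0^k\le C_kV(x)^k$ and $\|p_x-p_{x'}\|_{TV}\le CV(x)|x-x'|$.

(a) In the Poisson case, with $x^\pm=\max\{\pm x,0\}$,

$$X_1=a+\rho x^++\theta x^-+b[u(Y_0)-x^+]+\sigma Z_0 .$$

Every positive and negative moment of $Y_0^*/\max\{e^x,1\}$ is bounded in $x$. Hence $T_\sigma V^k\le C_kV^{k\max\{|\rho|,|\theta|\}}$. In the binomial case $u$ is bounded, so $T_\sigma V^k\le C_kV^{k|\theta|}$. Either way $T_\sigma V^k\le V^k/2+C_k$, and we iterate.

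(b) We use repeated coupling attempts, as in Doukhan and Neumann (2019). Couple $Y_j$ and $Y_j'$ maximally at every step. By (a),

$$\Pr(\text{the first disagreement is at time }j)\le C|\lambda|^j|x-x'|V(x).\tag{9}$$

A long common run of zeros brings both chains close to the same fixed point. So (9) shows that, from any compact set, the chains agree forever with probability bounded below.

Put $\bar V_j=V(X_j)+V(X_j')$ and $l=\lfloor\sqrt n\rfloor$, and consider $\lfloor l/2\rfloor$ consecutive blocks of length $2l$. If $\bar V\le2^l$ at the start of a block, then by (a) the pair lies in a fixed compact set at the midpoint with probability at least 1/2. So the probability that no block ends with $l$ agreements is at most $Ce^{-cl}+Cl2^{-l}\bar V_0$. By (9), the probability that some block does end so and a disagreement still follows is at most $Cl|\lambda|^l\bar V_0^2$.

(c) Couple maximally again. While the observations agree,

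$$|X_j-X'_j|\le|x-x'|+|\lambda-\lambda'|\sum_{i<j}|X_i-u(Y_i)|.$$

Multiplying by $CV(X_j)$, taking expectations and summing over $j<n$ gives the first bound.

For the second, condition on the $Z_i$ and couple the perturbed and original chains in the same way. The original chain is then independent of the $Z_i$, and until the first disagreement the two differ by the last term of (1). So they disagree before time $n$ with probability at most $CnV(x)\sigma$. The law of that last term is within $C\lambda^{2n}$ of $\mathcal N_\sigma$.

(d) Let $f(x,y)$ be $y$ or $-\log p_x(y)$, and let $\bar f$ be its stationary mean. Then $|f|\le C(V(x)+y)^2$ and $|\partial_xf|\le C(V(x)+y)$. Applying (b) at time $\lfloor n/2\rfloor$ and the Cauchy–Schwarz inequality gives

$$|E_xf(X_n,Y_n)-\bar f|\le CV(x)^3e^{-c\sqrt n}.$$

Each expectation here is continuous in $(\lambda,x)$, so $\bar f$ is continuous in λ. Also, $\hat f(x)=\sum_{n\ge0}[E_xf(X_n,Y_n)-\bar f]$ is continuous and $O(V^3)$. The variables

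$$\xi_j=f(X_j,Y_j)-\bar f+\hat f(X_{j+1})-\hat f(X_j)$$

are martingale differences, and Burkholder's inequality gives the moment bounds.

(e) Take $f=-\log p_x(y)$. The stationary chain is ergodic, since π is unique. The central limit theorem for stationary ergodic martingale differences gives the limit under π, with $v=E_\pi\xi_0^2$. Under the coupling of (b), $\mathcal I_n-\mathcal I_n'$ converges almost surely. So the limit holds from every $x$.

Suppose $v=0$, and put $F_y(x)=a+bu(y)+\lambda x$. By continuity,

$$-\log p_x(y)=h+\hat f(x)-\hat f(F_y(x))$$

for all $y$ and all $x$ in the support of π. That support is closed and invariant under the contractions $F_y$, so it contains their periodic orbits. Hence $-\log p_x(y)$ averages to $h$ on each such orbit.

In the Poisson case this fails at the fixed point of $F_y$ for large $y$, since $\sup_xp_x(y)\to0$. In the binomial case $u(N)=-u(0)\neq0$, and comparing the fixed points of $F_0$ and $F_N$ gives $a=0$. Comparing them with the orbit that alternates $0$ and $N$ then gives $b/(1+\lambda)=-b/(1-\lambda)$. Thus $b=0$. □

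### A.2 Proof of Lemma 3

Take $\eta<1/20$, and choose $J_\eta$ so that $|h-h_0|\le\eta/2$ on it. By Lemma 1(a,d), with probability $1-O(n^{-5})$ the word $W_n$ is tame and $V(X_i)\le n^{\eta/2}$ for all $i\le n$.

Fix $j\in[\sqrt n,n]$. Given $X_{n-j}=x'$, the prefix of $W_n$ of length $j$ has law $P^j_{\lambda,x'}$. When $V(x')\le n^{\eta/2}$, Lemma 1(d) shows that this law gives mass $1-O(n^{-5})$ to

$$B_{x'}=\{w:|\log P^j_{\lambda,x'}(w)+hj|\le j^{2/3}\}.$$

At most $e^{(h_0-\eta)j}$ prefixes violate the upper bound in (4). Those in $B_{x'}$ have total $P^j_{\lambda,x'}$-mass at most $e^{-cj}$.

For the lower bound, let $B$ be the union of the sets $B_{x'}$ over an $n^{-9}$-net of such $x'$. It has at most $n^{10}e^{hj+j^{2/3}}$ members, and by Lemma 1(c) it contains the prefix with probability $1-O(n^{-5})$. Its members that violate the lower bound in (4) have total mass at most $e^{-cj}$. Summing over $j$ completes the proof. □

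### A.3 Separation of Words

Write $\|\cdot\|_I$ for the supremum norm on $I$, using the maximum norm on $\mathbb R^2$. Fix $R<1$ and $t_0\ge1$ so that $e^{-t_0}\le|J|$ and the discs of radius $2e^{-t_0}$ centered in $J$ lie in $\{|z|\le R\}$. For tame $w$ and large $n$, the functions $S_w,S'_w,S''_w$ are bounded by $n$ on that disc.

The *$K$-pattern* of a word records the positions and values of its entries that exceed $K$.

**Lemma 9.** *Let $K\ge2$. Tame words have at most $\exp(CnK^{-1/2})$ different $K$-patterns. Suppose $w$ and $w'$ have the same $K$-pattern and first differ at index $j$, and put $D=S_w-S_{w'}$. Then for every interval $I\subset J$ of length $e^{-t}$ with $t\ge t_0$,*

$$\|D\|_I\ge\exp(-\chi_+j-Ct\log K).$$

*If $j\ge1$, the same bound holds for $D'$. The constants do not depend on η.*

*Proof.* Give each pattern the weight $\exp(-K^{-1/2}\times\text{the sum of its values})$. Summing the weights shows that the number of patterns of tame words is at most

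$$e^{C_0n/\sqrt K}\Big(1+\sum_{y>K}e^{-y/\sqrt K}\Big)^n\le\exp(CnK^{-1/2}).$$

Let $f$ be $z^{-j}D$ or $j^{-1}z^{1-j}D'$. Then $|f(0)|\ge K^{-C}$, and $|f|\le K^C$ on $\{|z|\le R\}$. In $\{|z|<R\}\setminus I$, the harmonic measure of $I$ seen from $0$ is at least $c/t$. Since $\log|f|$ is subharmonic, $\|f\|_I\ge K^{-Ct}$. □

### A.4 An Inequality for Polynomial Curves

The next lemma is related to the local smoothing estimates of Chen et al. (2023) and to the projection theorem of Gan et al. (2022), which rest on decoupling. We prove the form we need directly. The proof borrows the frequency localization of Pramanik and Seeger (2007), the Tomas–Stein duality argument, and Karatsuba's iteration as presented by Cook et al. (2022).

Call a set of functions *separated on $I$* if distinct members are at least 1 apart in $\|\cdot\|_I$.

**Lemma 10.** *For $d\ge1$ and ε > 0 there are $q\ge1$ and $C$ with the following property. Let $\beta,B>0$ and Λ ≥ 1. Let $\mathcal Q$ be a set of pairs $Q=(F,\beta F')$, with $F$ a real polynomial of degree at most $d$. Assume that $\mathcal Q$ is separated on $[0,1]$ and bounded there by Λ. Let $G(t,\cdot)=\omega(t,\cdot)*(\psi_0\otimes\psi_0)$, where ω is measurable, $|\omega|\le1$ and $\|\omega(t,\cdot)\|_{L^1(\mathbb R^2)}\le B$. Then*

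$$\sum_{Q\in\mathcal Q}\Big|\int_0^1G(t,Q(t))\,dt\Big|^q\le C\Lambda^\epsilon B .$$

*Proof.* Let $K$ be a large integer. Until it is chosen, constants do not depend on $K$ unless so marked. The intervals of generation $j$ divide $[0,1]$ into $K^j$ equal parts. Put $n_0=d(d+2)$ and $q_0=2n_0$. For $I$ of generation $j$, the symbols $I'$ and $I''$ range over its subintervals of generations $j+1$ and $j+n_0$.

For $f\in C^1(I)$ put $\|f\|_{I,*}=\|f\|_I+|I|\,\|f'\|_I$. This norm is submultiplicative and does not increase on passing to a subinterval. Define the dual norm

$$[E]_I=\sup\Big\{|I|^{-1}\Big|\int_IfE\Big|:\|f\|_{I,*}\le1\Big\}.$$

Choose $M=CK^d$ so that a polynomial of degree at most $d$ that is bounded by 1 on some $I'$ has $\|\cdot\|_{I,*}\le M$.

A partition of unity splits $G$ into $C_K$ pieces with small spectrum. So, at the cost of a factor depending on $K$ and $q$, we may assume

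$$G(t,y)=H(t,y)e^{i\xi\cdot y},\qquad 1\le|\xi_1|,|\xi_2|\le6 ,$$

where $H(t,\cdot)$ has spectrum in $[-1/M,1/M]^2$, $|H|\le1$ and $\|H(t,\cdot)\|_1\le B$. By Bernstein's inequality, $H_{\mathbf k}=M^{|\mathbf k|}\partial_y^{\mathbf k}H$ obeys the same two bounds for every multi-index $\mathbf k$. Put

$$E^Q_{\mathbf k}(t)=H_{\mathbf k}(t,Q(t))e^{i\xi\cdot Q(t)},\qquad A_I(Q)=\sum_{\mathbf k}2^{-|\mathbf k|}[E^Q_{\mathbf k}]_I^{q_0}\le4 .$$

Suppose both coordinates of a pair $D$ have $\|\cdot\|_{I,*}\le M$. Taylor expansion of $H_{\mathbf k}$ gives

$$E_{\mathbf k}^{Q+D}=e^{i\xi\cdot D}\sum_{\mathbf l}\frac{(D/M)^{\mathbf l}}{\mathbf l!}E^Q_{\mathbf k+\mathbf l}.$$

By Jensen's inequality,

$$A_I(Q+D)\le C\sum_{\mathbf k}2^{-|\mathbf k|}[e^{i\xi\cdot D}E_{\mathbf k}^Q]_I^{q_0}.\tag{10}$$

The definitions and (10) give

$$A_I(Q)\le\operatorname{avg}_{I'}A_{I'}(Q),\qquad A_{I'}(Q+D)\le CA_{I'}(Q)\ \text{ if }\|D\|_{I'}\le1.\tag{11}$$

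*A local estimate.* Call $I$ regular if $\beta/|I|\notin(1/M,M)$. Let $I$ be regular, and let $\mathcal D$ be a set of pairs $(F,\beta F')$ that is separated on $I$ and bounded by 1 on some $I'$. We claim that

$$\sum_{D\in\mathcal D}A_I(Q+D)\le C\operatorname{avg}_{I''}A_{I''}(Q).\tag{12}$$

If $\beta/|I|\le1/M$, the second coordinate of every $D\in\mathcal D$ has oscillation at most $C$ on $I$. If $\beta/|I|\ge M$, the first coordinate does. In either case, for $D,\tilde D\in\mathcal D$, the polynomial $\xi\cdot(D-\tilde D)$ has oscillation at least $c\|D-\tilde D\|_I-C$ on $I$.

Van der Corput's lemma (Stein and Wainger, 2001, Prop. 2.1) states that for a real polynomial $F$ of degree at most $d$,

$$|I|^{-1}\Big|\int_Ife^{iF}\Big|\le C\|f\|_{I,*}(1+\operatorname{osc}_IF)^{-1/d}.$$

Let $\Theta=\sum_Dc_Df_De^{i\xi\cdot D}$, where $\|f_D\|_{I,*}\le1$ and $(c_D)$ has norm one in the dual of $\ell^{q_0}$. Then

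$$|I|^{-1}\int_I|\Theta|^2\le C\sum_{D,\tilde D}|c_D|\,|c_{\tilde D}|\,(1+\|D-\tilde D\|_I)^{-1/d}\le C .$$

The last step is Young's inequality. It applies because a ball of radius $\varrho\ge1$ holds at most $C\varrho^{d+1}$ members of $\mathcal D$, so the rows of the kernel are bounded in $\ell^{q_0/2}$.

Also $|I|\,\|\Theta'\|_I\le CM|\mathcal D|\le CK^{n_0}$, and therefore $\operatorname{avg}_{I''}\|\Theta\|^2_{I'',*}\le C$. For bounded $E$ it follows that

$$|I|^{-1}\Big|\int_I\Theta E\Big|\le\operatorname{avg}_{I''}\|\Theta\|_{I'',*}[E]_{I''}\le C\big(\operatorname{avg}_{I''}[E]_{I''}^{q_0}\big)^{1/q_0}.$$

By duality, $\sum_D[e^{i\xi\cdot D}E]_I^{q_0}\le C\operatorname{avg}_{I''}[E]^{q_0}_{I''}$. With (10) this proves (12).

*The iteration.* Let $q_1\ge2$. Let $\Sigma_j$ be the largest value of $\sum_{Q\in\mathcal R}A_I(Q)^{q_1}$, over $I$ of generation $j$ and $\mathcal R\subset\mathcal Q$ separated on $I$.

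Take such $I$ and $\mathcal R$, with $I$ regular. For each $I'$, choose a maximal subset $\mathcal R_{I'}\subset\mathcal R$ separated on $I'$. Assign each member of $\mathcal R$ to a member of $\mathcal R_{I'}$ within distance 1 on $I'$. By (11) and (12),

$$\sum_{\mathcal R}A_I^{q_1}\le\operatorname{avg}_{I'}\sum_{\mathcal R}A_I\,A_{I'}^{q_1-1}\le C_{q_1}\operatorname{avg}_{I'}\operatorname{avg}_{I''}\sum_{\mathcal R_{I'}}A_{I''}\,A_{I'}^{q_1-1}.$$

A unit ball for $\|\cdot\|_{I''}$ holds at most $CK^{n_1}$ members of $\mathcal R$, where $n_1=n_0d(d+1)$. So $\mathcal R$ is a union of $CK^{n_1}$ sets separated on $I''$. Hölder's inequality now gives

$$\Sigma_j\le C_{q_1}K^{n_1/q_1}\max\{\Sigma_{j+1},\Sigma_{j+n_0}\}.$$

Choose $q_1$, and then $K$, so that the factor on the right is at most $K^\epsilon$. The number of irregular generations is bounded independently of β. For these, (11) and the same splitting give $\Sigma_j\le C_K\Sigma_{j+1}$.

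Finally, suppose $K^j\ge C\Lambda$. Then the points $Q(t)$, $Q\in\mathcal R$, are at least 1/2 apart for each $t\in I$. Since $H_{\mathbf k}(t,\cdot)$ has bounded spectrum, $\sum_Q|H_{\mathbf k}(t,Q(t))|\le CB$. Hence $\Sigma_j\le C_{q_1}B$.

Iterating gives $\Sigma_0\le C\Lambda^\epsilon B$. This proves the lemma with $q=q_0q_1$. □

### A.5 The Joint Law of Value and Slope

In Appendices A.5–A.7, $m$ is as in Proposition 6 and all words lie in its support. Put $\alpha=\min\{2,h_0/\chi_+\}>1$. Call $w'$ a *$(\delta,r)$-neighbor* of $w$ at λ if

$$|S_w(\lambda)-S_{w'}(\lambda)|\le\delta\quad\text{and}\quad|S'_w(\lambda)-S'_{w'}(\lambda)|\le r .$$

Sets of pairs $(\lambda,w)$ are measured by the product of Lebesgue measure on $J$ and $m$.

**Lemma 11.** *Let ε > 0, and let η be small and $n$ large. Let $e^{-h_0n}\le\delta\le r\le1$. Outside a set of pairs $(\lambda,w)$ of measure $e^{-cn}$, the $(\delta,r)$-neighbors of $w$ at λ have mass at most*

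$$U=e^{\epsilon n}\max\{\delta r^{\alpha-1},e^{-h_0n}\}.$$

*Proof.* Let $\nu_\lambda$ be the image of $m$ under $w\mapsto(S_w(\lambda),S_w'(\lambda))$. Divide the plane into $\delta\times r$ cells. Let $E_\lambda$ be the union of the cells whose surrounding $3\times3$ block has $\nu_\lambda$-mass above $U$. It has area at most $9\delta r/U$ and lies in $[-n-2,n+2]^2$. It suffices to bound $\int_J\nu_\lambda(E_\lambda)d\lambda$.

Take a Schwartz probability density on $\mathbb R^2$ that is positive on $[-1,1]^2$ and has spectrum in that square. Rescale it to the cell size and convolve it with $\mathbf 1_{E_\lambda}$. The result $\omega_\lambda$ satisfies $c\mathbf 1_{E_\lambda}\le\omega_\lambda\le1$. Telescoping down to $\phi_{-n}$ in each variable gives, uniformly,

$$\omega_\lambda=\sum_{-n\le i<\log(1/\delta)}\ \sum_{-n\le i'<\log(1/r)}\omega_\lambda*(\psi_i\otimes\psi_{i'})+O(ne^{-n}).\tag{13}$$

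Fix $(i,i')$. Divide $J$ into equal intervals of length between $e^{-\tau n}/2$ and $e^{-\tau n}$, with τ to be chosen. Let $I$ be one of them, parameterized by $[0,1]$. On $I$, replace $S_w$ by its Taylor polynomial of degree $d=\lceil(h_0+2)/\tau\rceil$. This changes $(e^iS_w,e^{i'}S'_w)$ by at most $e^{-n}$. The result is a pair $Q_w$ as in Lemma 10, with $\beta=e^{i'-i}/|I|$ and $\Lambda=e^{(h_0+1)n}$.

Consider the words whose $Q_w$ lie in a given unit ball, and group them by $K$-pattern and first entry. By Lemma 9, the words in one group share a prefix of length at least

$$\min\{n,\ (\max\{i,i'\}-C\tau n\log K)/\chi_+\}.$$

Choose $K$ large, and then τ and η small. By (4) and the count of patterns, every unit ball has mass at most

$$\Gamma=e^{\epsilon n/3}\max\{e^{-\alpha\max\{i,i'\}},e^{-h_0n}\}.$$

In these rescaled coordinates, the $(i,i')$ term of (13) is a function $G$ as in Lemma 10, with $B=9e^{i+i'}\delta r/U$. Since $i+i'-\alpha\max\{i,i'\}\le(2-\alpha)i'$, we have $\Gamma B\le9e^{-2\epsilon n/3}$.

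Put $f(w)=|\int_0^1G(t,Q_w(t))dt|$. Select a separated subset of the $Q_w$ greedily, in decreasing order of $f$. Each $Q_w$ is then within distance 1 of a selected pair whose value of $f$ is at least as large. Apply Lemma 10 with exponent $\epsilon/[3(h_0+1)]$ to get

$$\sum_wm(w)f(w)^q\le C\,\Gamma e^{\epsilon n/3}B\le Ce^{-\epsilon n/3}.$$

By Jensen's inequality, $\sum_w m(w)f(w)\le e^{-cn}$. The function $G$ has bounded gradient in its second argument, so the Taylor replacement costs $O(e^{-n})$. Averaging over $I$ and summing the $O(n^2)$ terms of (13) completes the proof. □

### A.6 Removing the Exponential Loss

Near the critical scale, Lemma 11 still allows a word to have exponentially many neighbors. We now show that most words have none but themselves. From here on, $r=e^{-\chi_-n/8}$.

**Lemma 12.** *Let η be small, $n$ large and $\delta\le r^4$. Outside a set of pairs $(\lambda,w)$ of measure $e^{-cn/\log n}$, the $(\delta,r)$-neighbors of $w$ at λ other than $w$ have mass at most $\delta e^{-cn}$.*

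*Proof.* Put $\delta_1=e^{-(h_0-\zeta)n}$ and $\delta_2=\delta_1^{1-2\zeta}$. Take ζ > 0 so small that

$$\delta_2\le e^{-(\chi_++\zeta)n},\qquad\delta_2/\delta_1\le r^{-1/4},\qquad\delta_2r^{(\alpha-1)/2}\le e^{-h_0n}.\tag{14}$$

If $\delta\ge\delta_1$, the claim follows from Lemma 11 with ε small. So it suffices to show that the pairs $(\lambda,w)$ having a $(\delta_1,r)$-neighbor $w'\ne w$ have measure at most $e^{-cn/\log n}$.

Given such a neighbor, put $D=S_w-S_{w'}$ and $\mathcal M(t)=\max\{|D(z)|:z\in\mathbb C,\ |z-\lambda|\le e^{-t}\}$. Define its *type* as the least integer $t\ge t_0$ with $\mathcal M(t)\le3\delta_1$. Lemma 9 with $K=n$, and Taylor's formula, give

$$cn/\log n\le t\le1+\log(r/\delta_1).\tag{15}$$

By minimality, $\mathcal M(t-1)>3|D(\lambda)|$. As $D$ has degree less than $n$, it must have a root within $ne^{1-t}$ of λ. So, for given $w$ and $w'$, type $t$ occurs on a set of λ of measure at most $6n^2e^{-t}$.

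On the other hand, $D$ is small on a much larger disc. Since $\mathcal M(t_0)\le2n$, Hadamard's three circles theorem gives $\mathcal M((1-\zeta)t)\le\delta_2$. Put $\ell_t=\frac12e^{-(1-\zeta)t}$. Let $\mathcal C_t(\lambda',w)$ be the set of words $w'$ with $|S_w-S_{w'}|\le\delta_2$ on the disc of radius $\ell_t$ about λ′. A neighbor of type $t$ at λ belongs to $\mathcal C_t(\lambda',w)$ whenever $|\lambda'-\lambda|\le\ell_t$.

Averaging over λ′, we find that the set of $\lambda\in J$ at which $w$ has a neighbor of type $t$ has measure at most

$$2\int_J\min\{1,\ Cn^2e^{-\zeta t}|\mathcal C_t(\lambda',w)|\}\,d\lambda'.$$

In view of (15), it remains to show that $|\mathcal C_t|\le e^{\zeta t/2}$ outside a set of pairs $(\lambda',w)$ of measure $e^{-cn}$. Let $\tau_0$ be a small constant.

Suppose $t\le\tau_0n$. Take $K=e^{c'n/t}$ with $c'$ small. By Lemma 9 and (14), distinct members of $\mathcal C_t$ have distinct $K$-patterns. Hence $\log|\mathcal C_t|\le Cne^{-c'n/(2t)}$, which is at most $\zeta t/2$ if $\tau_0$ is small enough. This choice of $\tau_0$ does not depend on η.

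Suppose $t>\tau_0n$. By Cauchy's estimate, (14) and (15), every member of $\mathcal C_t(\lambda',w)$ is a $(\delta_2,r^{1/2})$-neighbor of $w$ at λ′. By Lemma 11 and (14), these neighbors have mass at most $e^{(\epsilon-h_0)n}$, outside a set of pairs of measure $e^{-cn}$. Each word has mass at least $e^{-(h_0+\eta)n}$. So $|\mathcal C_t|\le e^{(\epsilon+\eta)n}$, and we take $\epsilon+\eta\le\zeta\tau_0/2$. □

### A.7 Proof of Proposition 6

What remains is an $L^2$ computation of the kind used by Peres and Schlag (2000). Put $\delta=e^{-s}\le r^4$ and $\ell=\delta/r$. For $\lambda_1\in J$, let $m'$ be the restriction of $m$ to the words that satisfy the bound of Lemma 12 at $\lambda_1$. Define

$$f_t(y)=\sum_wm'(w)\,\psi_s\big(y-S_w(\lambda_1)-t\ell S_w'(\lambda_1)\big).$$

For $|t|\le1$, this differs from $\psi_s*m'_{\lambda_1+t\ell}$ in $L^1$ by at most $Cn\ell^2/\delta\le Cnr^2$.

Take a smooth compactly supported function $\varphi\ge\mathbf 1_{[-1,1]}$. With $D=S_w-S_{w'}$,

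$$\int\varphi(t)\|f_t\|_2^2\,dt=\delta^{-1}\sum_{w,w'}m'(w)m'(w')\,\mathcal K\big(D(\lambda_1)/\delta,\ D'(\lambda_1)/r\big),$$

where

$$\mathcal K(y,y')=\frac1{2\pi}\int\hat\psi_0(\xi)^2\,\hat\varphi(-\xi y')\,e^{i\xi y}\,d\xi .$$

Since $\hat\psi_0$ has compact support away from zero, $\mathcal K$ decays rapidly in both variables. So the double sum is at most $C$ times the sum of the squared masses of the $\delta\times r$ cells. By the choice of $m'$,

$$\int_{-1}^1\|f_t\|^2_2\,dt\le C\big(\delta^{-1}\max_wm(w)+e^{-cn}\big).$$

The bumps in $f_t$ are centered in $[-2n,2n]$, so $\|f_t\|_1\le C\sqrt n\,\|f_t\|_2+C\delta$. Now integrate over $\lambda_1\in J$. By Lemma 12 the discarded words contribute at most $Ce^{-cn/\log n}$, and the proposition follows. □

### A.8 Proof of Proposition 8

Choose $\chi_1<\chi_-$ and $\kappa\in(0,1)$ with $\chi_1(1-\kappa)>h_0$, and take η so small that $\chi_1(1-\kappa)>h_0+3\eta$. Suppose $w'$ makes $w$ ambiguous at λ. Put $D=S_w-S_{w'}$, $K=n^\eta$ and

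$$D_i=e^{-it_0}D^{(i)}/i!,\qquad i=0,1,\dots$$

Cauchy's estimate gives $|D_i(\lambda)|\le K^C2^{-i}$, and Lemma 9 with $j=0$ gives $\sum_i|D_i(\lambda)|\ge K^{-C}$. So $|D_i(\lambda)|\ge K^{-C}$ for some $i\le k=\lceil C\log K\rceil$.

Put $n_i=\kappa^in$. For small η we have $n_k\ge n^{3/4}$. Since $|D_0(\lambda)|\le e^{-\chi_1n}$, there is an $i<k$ with

$$|D_i(\lambda)|\le e^{-\chi_1n_i}\quad\text{and}\quad|D_{i+1}(\lambda)|>e^{-\chi_1\kappa n_i}.$$

Truncate both words to length $\lceil n_i\rceil$. This changes $D_i(\lambda)$ and $D_{i+1}(\lambda)$ by at most $\exp(-\chi_-n_i+C\log^2n)\le e^{-\chi_1n_i}$. So the truncated version $F$ of $D_i$ satisfies

$$|F(\lambda)|\le2e^{-\chi_1n_i}\quad\text{and}\quad|F'(\lambda)|\ge\tfrac12e^{-\chi_1\kappa n_i}.$$

A nonconstant polynomial of degree less than $n$ takes each value fewer than $n$ times. So for a given $F$, these two inequalities hold on a set of measure at most $8ne^{-\chi_1(1-\kappa)n_i}$. For fixed $w$ and $i$ there are at most $e^{(h_0+2\eta)\lceil n_i\rceil}$ choices of $F$. The total measure is therefore at most $Ckn\exp(-\eta n^{3/4})\le e^{-\sqrt n}$. □
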